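# A Short Convergence Proof for Computing Protection Levels by Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the stochastic approximation method of Erdelyi and Topaloglu for choosing protection levels in a dynamic capacity allocation problem. The method works on a smoothed problem, in which jobs are divisible and capacities are perturbed by independent uniform random variables. Its step sizes are nonnegative, with a divergent sum and summable squares. Erdelyi and Topaloglu show that the iterates converge in probability to the set of Kuhn-Tucker points of the smoothed problem, provided that this set is connected. We give a short, self-contained proof that rests on one union bound and one descent inequality. For the same problem and step sizes, the proof gives convergence to this set with probability one and does not need connectedness.

&nbsp;

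A clinic or a plant that books work several days ahead has to decide how much capacity to withhold for urgent jobs that have not arrived yet. Protection levels give a simple rule for this decision, and they can be tuned by simulation. One simulates the system, differentiates the realized cost with respect to the protection levels and takes a small step against the derivative. The procedure is harder to justify than to run. The realized cost has kinks, its expectation need not be convex, and each decision changes the capacity seen by later decisions.

In this paper, we give a short proof of the convergence theorem for this procedure, which is Proposition 1 in Erdelyi and Topaloglu (2008). The main idea is to compare two entire simulation runs at once. A run makes finitely many sign tests, and once their outcomes are fixed, its cost is affine in the protection levels. If the protection levels move by $\delta$, then the random perturbations of the capacities ensure that some outcome changes only with probability $O(\delta)$. The linear prediction of the cost is exact when no outcome changes, and it is off by $O(\delta)$ otherwise. Its expected error is therefore $O(\delta^2)$. This one estimate shows that the expected cost is differentiable and that the sample path-based derivative is unbiased. It is also the inequality that a descent argument needs.

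The closest earlier work is the original proof, which is the only one that we know of. It establishes differentiability along sample paths, bounds the derivatives and interchanges derivative and expectation. It then carries Lipschitz estimates through the derivative recursions for the decisions, the capacities and the costs. These steps take thirteen auxiliary results, namely Lemma 2, Propositions 4-6 and Lemmas 7-15 in that paper. The convergence itself is quoted from Theorem 6.3.1 in Kushner and Clark (1978). One could shorten this route by proving only that the gradient is continuous, but the result would still rest on the quoted theorem and its connectedness assumption. We keep one observation from the original proof, found in its Lemma 10, which is that a fresh uniform perturbation is unlikely to fall in a short interval. We apply this observation to the cost itself, so we never compare the derivatives of two runs.

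Our other tools also have precedents. Erdelyi and Topaloglu (2008) take the random perturbation of capacities from van Ryzin and Vulcano (2008). Separating sample paths according to whether a parameter change alters the sequence of events is classical in perturbation analysis; see Cao (1985) and Heidelberger, Cao, Zazanis and Suri (1988). Our descent inequality is the Moreau envelope argument in Theorem 2.1 of Davis and Drusvyatskiy (2018). We measure progress by the gap between the objective function and its envelope, so we need neither a unique proximal point nor a differentiable envelope. Our last step is a known fact about sequences; see Alber, Iusem and Solodov (1998) and Mairal (2013). We prove it by summing the increments of a square, a device similar to one in Bottou, Curtis and Nocedal (2018). Finally, Corollary 3.6 in Li and Milzarek (2022) gives convergence with probability one (w.p.1) for proximal stochastic gradient methods with Lipschitz gradients. Our stronger conclusion could also be obtained by combining that result with the thirteen auxiliary results above. Thus, what we claim as new is the short proof, which invokes none of these results.

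The contributions of the paper are the following. 1) We replace the thirteen auxiliary results with a single proposition, proved by one induction and one union bound. 2) We deduce convergence directly, without a stochastic approximation theorem, a limiting differential equation or a martingale convergence theorem. 3) For the original smoothed problem and step sizes, we obtain convergence w.p.1 to the set of Kuhn-Tucker points, whether or not this set is connected.

Section 1 states the smoothed problem. Section 2 describes its sample path-based derivatives. Section 3 gives the algorithm and proves its convergence. Section 4 concludes. Appendix A proves the error estimate.

## 1 SMOOTHED CAPACITY ALLOCATION PROBLEM

We use the model of Erdelyi and Topaloglu (2008). The priority levels are $\mathcal N=\{1,\dots,N\}$, the days of the booking horizon are $\mathcal S=\{1,\dots,S\}$ and the days of the planning horizon are $\mathcal T=\{1,\dots,T\}$. The daily capacity $c>0$ and the initial remaining capacities $\{x_{s1}:s\in\mathcal S\}$ are given.

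There are two sources of randomness. The job arrivals $d=\{d_{it}:i\in\mathcal N,\,t\in\mathcal T\}$ are nonnegative random variables with an arbitrary joint distribution. The capacity perturbations $\alpha=\{\alpha_{ist}:i\in\mathcal N,\,s\in\mathcal S,\,t\in\mathcal T\}$ are uniform over $[0,\varepsilon]$ for some $\varepsilon>0$. They are independent of each other and of $d$.

Consider the protection levels $\lambda=\{\lambda_{is}\}\in\mathbb R^{N\times S}$. When we book priority $i$ jobs into the $s$th day of the booking horizon on day $t$, the number of jobs still waiting and the capacity open to them are

$$D_{ist}=d_{it}-\sum_{r<s}u_{irt},\qquad X_{ist}=x_{st}+\alpha_{ist}-\sum_{j<i}u_{jst}-\lambda_{is}.\tag{1}$$

Writing $[\cdot]^+=\max\{\cdot,0\}$, the number of jobs that we book is

$$u_{ist}=\min\{D_{ist},[X_{ist}]^+\}.\tag{2}$$

The remaining capacities on the next day are

$$x_{s,t+1}=x_{s+1,t}+\sum_{i\in\mathcal N}(\alpha_{i,s+1,t}-u_{i,s+1,t})\quad\text{for }s<S,\qquad x_{S,t+1}=c.\tag{3}$$

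Let $h_{is}$ be the holding cost of such a booking net of the rejection penalty. The total cost is $C(\lambda)=\sum_{i,s,t}h_{is}u_{ist}$, where we suppress the dependence on $(d,\alpha)$. This is the function $C_1(x_1,d,\alpha,\lambda)$ defined by equation (7) in the original paper. Letting $Q=[0,c]^{N\times S}$, the problem is

$$\min_{\lambda\in Q}f(\lambda),\qquad\text{where } f(\lambda)=\mathbb E\{C(\lambda)\}.\tag{4}$$

Since $D_{i1t}=d_{it}\ge0$ and $D_{i,s+1,t}=D_{ist}-u_{ist}\ge0$, we always have $D_{ist}\ge0$, and so $0\le u_{ist}\le[X_{ist}]^+$. By (1) and (3), $X_{ist}$ is then bounded above by a constant for each fixed $\lambda$. Hence $f$ is finite.

## 2 SAMPLE PATH-BASED DERIVATIVES

Because $D_{ist}\ge0$, we can write (2) as

$$u_{ist}=\begin{cases}D_{ist}&\text{if }X_{ist}-D_{ist}\ge0\\ X_{ist}&\text{if }X_{ist}-D_{ist}<0\le X_{ist}\\ 0&\text{if }X_{ist}<0.\end{cases}\tag{5}$$

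A *pattern* is a choice of one of these three cases for every triple $(i,s,t)$. To *impose* a pattern $p$ means to run (1) and (3) with each $u_{ist}$ set to $D_{ist}$, $X_{ist}$ or $0$ as $p$ prescribes, regardless of the signs. The resulting equations are affine in $(\lambda,d,\alpha)$. Therefore, the resulting cost has the form $g_p\cdot\lambda+b_p(d,\alpha)$, where the vector $g_p$ does not depend on $(\lambda,d,\alpha)$.

Let $p(\lambda)$ be the random pattern that actually occurs in (5) under the protection levels $\lambda$. We have

$$C(\lambda)=g_{p(\lambda)}\cdot\lambda+b_{p(\lambda)}(d,\alpha),\tag{6}$$

and the sample path-based derivative is $G(\lambda)=g_{p(\lambda)}$.

This is exactly the vector computed by recursions (8)-(13) in Erdelyi and Topaloglu (2008). Their equations (12) and (13) select a case by the same tests as (5) and differentiate the selected expression. Their equations (8)-(11) are the chain rule for the capacities and the cost.

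## 3 CONVERGENCE OF THE ALGORITHM

We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the projection onto $Q$, which applies $\min\{[\cdot]^+,c\}$ to each coordinate. Given a sequence of step sizes $\{\sigma^k\}$, the algorithm of Erdelyi and Topaloglu (2008) is as follows.

**Algorithm 1**

**Step 1** Choose any $\lambda^1\in Q$ and set $k=1$.

**Step 2** Draw $(d^k,\alpha^k)$ with the distribution of $(d,\alpha)$, independently of $\lambda^1$ and the earlier draws. Let $G^k$ be the value of $G(\lambda^k)$ under this draw.

**Step 3** Set $\lambda^{k+1}=\Pi(\lambda^k-\sigma^kG^k)$, replace $k$ by $k+1$ and return to Step 2.

A point $\lambda\in Q$ is a Kuhn-Tucker point of problem (4) if $\partial f(\lambda)/\partial\lambda_{is}$ is nonnegative whenever $\lambda_{is}<c$ and nonpositive whenever $\lambda_{is}>0$. We denote the set of these points by $\Theta$.

**Proposition 1** *In the model of Section 1, the function $f$ is differentiable. If the step sizes satisfy $\sigma^k\ge0$, $\sum_{k}\sigma^k=\infty$ and $\sum_{k}[\sigma^k]^2<\infty$, then the iterates of Algorithm 1 satisfy $\operatorname{dist}(\lambda^k,\Theta)\to0$ w.p.1. In particular, $\lambda^k\to\Theta$ in probability.*

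**Proof** Proposition 2 in Appendix A gives constants $K,L>0$ such that the following statements hold for all $\lambda,\kappa\in\mathbb R^{N\times S}$.

**(P.1)** For every realization of $(d,\alpha)$, we have $\|G(\lambda)\|\le K$ and $|C(\kappa)-C(\lambda)|\le K\|\kappa-\lambda\|$.

**(P.2)** We have $|f(\kappa)-f(\lambda)-\mathbb E\{G(\lambda)\}\cdot(\kappa-\lambda)|\le L\|\kappa-\lambda\|^2$.

By (P.1), $f$ is $K$-Lipschitz. By (P.2), $f$ is differentiable and $\nabla f(\lambda)=\mathbb E\{G(\lambda)\}$. For $\lambda\in Q$, define

$$\phi(\lambda)=\min_{\kappa\in Q}\big\{f(\kappa)+L\|\kappa-\lambda\|^2\big\},\qquad \Delta(\lambda)=f(\lambda)-\phi(\lambda).\tag{7}$$

Taking $\kappa=\lambda$ shows that $\Delta(\lambda)\ge0$. If $\Delta(\lambda)=0$, then $\kappa=\lambda$ attains the minimum in (7). The gradient of the minimand at this point is $\nabla f(\lambda)$, so $\lambda\in\Theta$. Also, $\phi$ is a minimum of functions of $\lambda$ that are Lipschitz on $Q$ with constant $2L\operatorname{diam}Q$. Hence $\Delta$ is Lipschitz on $Q$ with constant $J=K+2L\operatorname{diam}Q$.

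Fix $\lambda\in Q$ and $\sigma\ge0$, and let $\kappa$ attain the minimum in (7). By (P.2),

$$\mathbb E\{G(\lambda)\}\cdot(\kappa-\lambda)\le f(\kappa)+L\|\kappa-\lambda\|^2-f(\lambda)=-\Delta(\lambda).$$

We use the same $\kappa$ to bound $\phi$ at the next iterate. Since $\Pi$ does not increase the distance to $\kappa\in Q$,

$$\begin{aligned}\mathbb E\{\phi(\Pi(\lambda-\sigma G(\lambda)))\}&\le f(\kappa)+L\,\mathbb E\{\|\kappa-\lambda+\sigma G(\lambda)\|^2\}\\&\le\phi(\lambda)-2L\sigma\Delta(\lambda)+LK^2\sigma^2.\end{aligned}\tag{8}$$

Let $a_k=\Delta(\lambda^k)$. The draw $(d^k,\alpha^k)$ is independent of $\lambda^k$, so we can apply (8) conditional on $\lambda^k$. Taking expectations and adding over $k$, the terms involving $\phi$ telescope and we obtain

$$2L\,\mathbb E\Big\{\sum_k\sigma^ka_k\Big\}\le\max_Q\phi-\min_Q\phi+LK^2\sum_k[\sigma^k]^2<\infty.$$

Thus $\sum_k\sigma^ka_k<\infty$ w.p.1. Fix a sample path on which this sum is finite. We have $|a_{k+1}-a_k|\le J\|\lambda^{k+1}-\lambda^k\|\le JK\sigma^k$, so

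$$|a_{k+1}^2-a_k^2|\le 2JK\sigma^ka_k+J^2K^2[\sigma^k]^2.$$

The right side is summable. Therefore $a_k^2$ converges, and so does $a_k\ge0$. The limit is zero, because $\sum_k\sigma^ka_k<\infty$ and $\sum_k\sigma^k=\infty$. By continuity, $\Delta$ vanishes at every limit point of $\{\lambda^k\}$, so every limit point lies in $\Theta$. Since $Q$ is compact, $\operatorname{dist}(\lambda^k,\Theta)\to0$. $\square$

Proposition 1 contains the original theorem, which assumes in addition that $\Theta$ is connected and concludes only convergence in probability. The job arrivals may be dependent across days and priority levels, and we use no ordering of the costs. Like the original theorem, the proposition concerns the smoothed problem, and it does not assert convergence to a single point or to a global minimizer.

## 4 CONCLUSIONS

We proved that, under the usual step size conditions, the stochastic approximation method for the smoothed capacity allocation problem converges w.p.1 to the set of Kuhn-Tucker points. The proof relies on two features of the model. Every decision selects among affine expressions through sign tests, and every tested quantity contains a fresh perturbation with a bounded density. It would be interesting to see whether the same argument shortens the convergence proofs for related methods in network revenue management.

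## A TECHNICAL APPENDIX: ERROR OF THE LINEAR PREDICTION

**Proposition 2** *In the model of Section 1, let $n=NST$ and $H=\max_{i,s}|h_{is}|$. Statements (P.1) and (P.2) hold with $K=2^n\max\{1,H\}$ and $L=8nK^2/\varepsilon$.*

**Proof** Number the triples $(i,s,t)$ as $m=1,\dots,n$ in the order in which the decisions are made, first by $t$, then by $s$ and then by $i$. Substituting (3) repeatedly into (1), the quantities for $m=(i,s,t)$ take the form

$$\begin{aligned}D_m&=d_{it}-(\text{a sum of }u_l),\\ X_m&=\alpha_m-\lambda_{is}+\text{constant}+(\text{a sum of }\alpha_l)-(\text{a sum of }u_l),\end{aligned}$$

where each sum runs over a fixed set of distinct indices $l<m$. Induction on $m$ now gives two facts.

(a) For fixed $\lambda$, the quantities $D_m$ and $X_m-\alpha_m$ are functions of $(d,\alpha_1,\dots,\alpha_{m-1})$.

(b) For fixed $(d,\alpha)$, the quantities $D_m$, $X_m$ and $u_m$ are $2^{m-1}$-Lipschitz in $\lambda$.

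The induction step in (b) uses $1+\sum_{l<m}2^{l-1}=2^{m-1}$ and the fact that minima and maxima preserve a common Lipschitz constant.

By (b), the functions $C$, $X_m$ and $X_m-D_m$ are all $K$-Lipschitz in $\lambda$. The induction for (b) also applies when any pattern $p$ is imposed, so $\|g_p\|\le K$. This proves (P.1).

To prove (P.2), fix $\lambda$ and $\kappa$, and let

$$\delta=\|\kappa-\lambda\|,\qquad Z=C(\kappa)-C(\lambda)-G(\lambda)\cdot(\kappa-\lambda).$$

By (5), the pattern is determined by the signs of the $2n$ quantities $X_m$ and $X_m-D_m$. Let $A$ be the event that at least one of them, evaluated at $\lambda$, lies in $[-K\delta,K\delta]$. By (a), each of them equals $\alpha_m$ plus a random variable that is independent of $\alpha_m$. Since the density of $\alpha_m$ is at most $1/\varepsilon$, the union bound gives

$$\mathbb P\{A\}\le 2n\cdot\frac{2K\delta}{\varepsilon}.\tag{9}$$

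Outside $A$, each of the $2n$ quantities exceeds $K\delta$ in absolute value at $\lambda$ and changes by at most $K\delta$ when $\lambda$ is replaced by $\kappa$. No sign changes, so $p(\kappa)=p(\lambda)$, and (6) gives $Z=0$. On $A$, (P.1) gives $|Z|\le2K\delta$. Therefore,

$$|\mathbb E\{Z\}|\le2K\delta\,\mathbb P\{A\}\le L\delta^2,$$

which is (P.2). $\square$

Taking $\delta=0$ in (9) shows that ties in (5) have probability zero at each fixed $\lambda$. Since the draw at each iteration is independent of the current iterate, w.p.1 Algorithm 1 never meets a tie. Proposition 1 therefore holds however the derivative is defined at ties.
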